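# Conditional Density Estimation from All Pairs: The Price of Normalization

Claude

*Autonomous unpublished manuscript*

**Abstract:** A conditional density can be learned by regressing on all $n^2$ covariate–response pairs of a sample and normalizing the fit. We determine the statistical cost of normalization in the model $P(\mathrm dy\mid x)\propto e^{\theta(x,y)}\nu(\mathrm dy)$. The measure $\nu$ and the covariate law are unknown and unrestricted. The interaction $\theta$ lies in a class with sup-norm metric entropy $H$ and is bounded by a power of $n$. A Poisson regression on all pairs, with a free intercept in every row and column, estimates the conditional density relative to the response marginal with squared Hellinger risk at most $(H+\kappa_n)/n$, up to logarithmic factors. Here $\kappa_n$ is a truncated $\chi^2$-information between covariate and response. The bound involves no dimension, overlap constant or density bound, and extends to misspecified models with a Kullback–Leibler approximation term. For every conditional law, even a known one, the term $\kappa_n/n$ is necessary up to $O(1/n)$ in the worst case over covariate laws. For interactions $\lambda\langle\phi(x),\psi(y)\rangle$ with $k$ Hölder features on manifolds of dimension at least $k$, deep ReLU networks attain the minimax rate jointly in $n$ and $\lambda$, up to logarithmic factors.

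**Key words and phrases:** Conditional density estimation, Deep neural networks, Matrix scaling, Minimax rate, Permanent.

## 1. Introduction

Let $(X,Y)$ have joint law $P$ and marginals $P_X$ and $P_Y$. When densities exist, the conditional density factors as

$$f_*(y\mid x)=r_*(x,y)\,p(y),\qquad r_*=\frac{\mathrm dP}{\mathrm d(P_X\otimes P_Y)},$$

where $p$ is the density of $Y$. The factor $r_*$ is the conditional density relative to $P_Y$. It carries all the dependence, and it remains meaningful when the response is discrete, functional or confined to a manifold.

He et al. (2025) estimate $f_*$ by regressing a kernel transform of the response on the covariates with a deep network. To cover all response values at once, they train on the $n^2$ pairs $(X_i,Y_j)$ and divide the fit by its integral. They leave the theory of this procedure open, because the pairs are dependent and the denominator is random.

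Their construction suggests a broader question. Normalization supplies a factor depending on $x$, which the network then need not represent. In the array of all pairs, a factor depending on $y$ can be supplied in the same way. The network would have to learn only the interaction between $x$ and $y$, however complicated the marginals are. But the two factors add about $2n$ parameters to a sample of size $n$. What do they cost?

The question is hardest when the covariate is informative. The conditional laws are then concentrated and overlap little. Bounds that depend on the supremum and infimum of a density deteriorate rapidly in this regime, and $r_*$ is unbounded even for a correlated bivariate normal law.

We show that the two factors together cost about as much as

$$\kappa_n(P)=\mathbb E\min\{r_*(X,Y),n\}\tag{1.1}$$

ordinary parameters. Our contributions are the following.

1. We prove an oracle inequality with remainder $(H+\kappa_n)/n$, up to logarithmic factors, for a doubly normalized regression on all pairs (Theorem 2). The only assumption on $P$ is that $r_*$ exists. The fitted interactions must have entropy at most $H$ and be bounded by a power of $n$.

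2. We prove that the cost $\kappa_n/n$ is unavoidable, up to $O(1/n)$, for every conditional law when the covariate law is unrestricted (Theorem 3).

3. For interactions $\lambda\langle\phi(x),\psi(y)\rangle$ with $\lambda\ge1$ and $k$ features of Hölder smoothness $\beta$, we show that the minimax rate is, up to logarithmic factors,
$$1\wedge\frac{(n\lambda^2)^{d/(2\beta+d)}+\lambda^{k/2}}{n}.$$
Here $X$ and $Y$ lie on manifolds of dimension at least $k$, and $d$ is the larger dimension. Deep networks attain this rate (Theorem 4).

4. We show that any estimator of the marginal density $p$ yields a normalized estimator of $f_*$. Its Hellinger risk is at most a constant times the sum of the risks for $p$ and $r_*$ (Corollary 1).

Our procedure modifies that of He et al. (2025), and we do not analyze their squared-loss estimator itself. The key observation is that, for a given interaction, the normalizing factors do not depend on which covariate was observed with which response. An inequality for permanents turns this into a risk bound.

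Section 2 fixes notation and Section 3 defines the estimators. Section 4 contains the main results, and Section 5 treats ordinary conditional densities. Sections 6 and 7 discuss earlier work and limitations. All proofs are in the Supplementary Material that follows the text.

## 2. Preliminaries

### 2.1 Notations and Definitions

The variables $X$ and $Y$ take values in standard Borel spaces. Let $n\ge3$. We observe $2n$ independent copies of $(X,Y)$, and write $\mathcal D_n=\{(X_i,Y_i)\}_{i\le n}$ and $X_i'=X_{n+i}$.

For nonnegative vectors, let $h^2(a,b)=\sum_j(\sqrt{a_j}-\sqrt{b_j})^2$. For functions, the sum is replaced by an integral. If $b$ has total mass one and $a\neq0$, the triangle inequality gives

$$h^2(a/\|a\|_1,\,b)\le4h^2(a,b).\tag{2.1}$$

We write $\operatorname{softmax}(v)_j=e^{v_j}/\sum_le^{v_l}$.

**Assumption 1.** $P$ is absolutely continuous with respect to $P_X\otimes P_Y$.

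The risk of an estimator $\hat r\ge0$ is

$$\mathcal R(\hat r,P)=\mathbb E\iint(\sqrt{\hat r}-\sqrt{r_*})^2\,\mathrm dP_X\,\mathrm dP_Y .$$

Since $2r-1\le r\min(r,n)\le r^2$ for $r\ge0$, the quantity (1.1) satisfies

$$1\le\kappa_n\le1+\chi^2(P\,\|\,P_X\otimes P_Y).$$

For a Gaussian vector with canonical correlations $\rho_l$, the right side equals $\prod_l(1-\rho_l^2)^{-1}$. Dominated convergence gives $\kappa_n/n\to0$ for every fixed $P$.

**Definition 1.** For a bounded measurable function $\theta$ and a nonzero finite measure $\nu$, let

$$Q_{\theta,\nu}(\mathrm dy\mid x)=\frac{e^{\theta(x,y)}\nu(\mathrm dy)}{\int e^{\theta(x,y')}\nu(\mathrm dy')}.$$

For a class $\Theta$, the model $\mathcal P(\Theta)$ consists of all joint laws whose conditional law is $Q_{\theta,\nu}$ for some $\theta\in\Theta$. Both $\nu$ and $P_X$ are arbitrary. The approximation error is

$$\mathcal A(P,\Theta)=\inf_{\theta\in\Theta}\inf_\nu\int\mathrm{KL}\{P(\cdot\mid x)\,\|\,Q_{\theta,\nu}(\cdot\mid x)\}\,P_X(\mathrm dx).$$

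**Assumption 2.** For a constant $A\ge1$, every $\theta\in\Theta$ satisfies $\|\theta\|_\infty\le n^A$. The class has a $1/n$-cover $\Theta_0\subset\Theta$ in sup norm with $|\Theta_0|\le e^H$.

Thus $e^\theta$ may range from $\exp(-n^A)$ to $\exp(n^A)$. Unless stated otherwise, the constants $c,C>0$ depend only on $A$.

### 2.2 ReLU Networks

Let $\mathcal M$ be either $[0,1]^d$ or a compact smooth $d$-dimensional submanifold without boundary inside a Euclidean unit cube. Let $\mathcal H^\beta(\mathcal M)$ consist of the restrictions to $\mathcal M$ of functions in the unit $\beta$-Hölder ball of that cube.

We use the following results of Schmidt-Hieber (2020, Theorem 5 and Lemma 5; 2019, Theorem 2). For each $m\ge2$ there is a class $\mathcal F_m(\mathcal M)$ of ReLU networks with depth $O(\log m)$, width $O(m)$, $O(m\log m)$ nonzero bounded weights, and output clipped to $[-1,1]$, such that

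$$\sup_{g\in\mathcal H^\beta(\mathcal M)}\ \inf_{f\in\mathcal F_m}\|f-g\|_\infty\le Cm^{-\beta/d},\qquad\log\mathcal N_\infty(\eta,\mathcal F_m)\le Cm(\log m)^2\log\frac m\eta.\tag{2.2}$$

Here $\mathcal N_\infty$ is the sup-norm covering number, $0<\eta\le1$, and the constants depend on $\beta$ and $\mathcal M$.

## 3. Method

### 3.1 A Regression on All Pairs

He et al. (2025) attach the response $K_b(Y_i-Y_j)$ to the pair $(X_i,Y_j)$, where $K_b$ is a kernel with bandwidth $b$. When the $Y_i$ are distinct and $b\to0$, this response becomes proportional to $1\{i=j\}$. The limit has no bandwidth and makes sense in any response space.

We regress it on all pairs with the Poisson loss and two sets of intercepts:

$$L_n(\theta,u,v)=\sum_{i,j=1}^nW_{ij}-\sum_{i=1}^n\log W_{ii},\qquad W_{ij}=\exp\{\theta(X_i,Y_j)+u_i+v_j\}.\tag{3.1}$$

For fixed $\theta$, the loss is convex in $(u,v)$. It is stationary exactly when all row and column sums of $W$ equal one. By Sinkhorn (1964), there is a unique such matrix of the form (3.1), which we denote by $W^\theta$. Minimizing (3.1) therefore amounts to choosing

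$$\hat\theta\in\arg\max_{\theta\in\Theta}\sum_{i=1}^n\log W^\theta_{ii}.$$

We assume that a measurable maximizer exists, as it does for compact network classes.

Let $\hat v$ be the fitted column intercepts, with $\hat v_1=0$. Since $e^{-\hat v_j}=\sum_ie^{\hat\theta(X_i,Y_j)+\hat u_i}$, we have $\|\hat v\|_\infty\le2n^A$.

### 3.2 The Estimators

Define

$$G(x,y)=\frac{e^{\hat\theta(x,y)}}{\sum_{l=1}^ne^{\hat\theta(x,Y_l)+\hat v_l}},\qquad\hat w_j(x)=G(x,Y_j)e^{\hat v_j}.$$

The weights $\hat w_j(x)$ sum to one, and $\sum_j\hat w_j(x)\delta_{Y_j}$ estimates the conditional law at $x$. To evaluate the fit at a new response, we normalize over the held-out covariates:

$$\hat r(x,y)=\frac{n\,G(x,y)}{G(x,y)+\sum_{i=1}^{n-1}G(X_i',y)}.\tag{3.2}$$

Exchangeability of $X_1',\dots,X_n'$ gives

$$\mathbb E\Big\{\int\hat r(x,y)P_X(\mathrm dx)\,\Big|\,\mathcal D_n\Big\}=1\quad\text{for every }y.\tag{3.3}$$

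In particular, $\mathcal R(\hat r,P)\le2$.

## 4. Convergence Analysis

We first bound the error on the observed pairs, and then transfer the bound to new covariates and responses. Throughout, we write

$$\varepsilon_n=\mathcal A(P,\Theta)+\frac{H+\kappa_n(P)\log n}{n}.$$

### 4.1 Oracle Inequality on the Observed Pairs

If $r_*$ were known, one would use the importance weights

$$q_j(x)=\frac{r_*(x,Y_j)}n,\qquad s(x)=\sum_jq_j(x),\qquad w^*(x)=\frac{q(x)}{s(x)}.$$

We take $w^*(x)$ to be uniform when $s(x)=0$.

**Lemma 1.** *Under Assumption 1, $\mathbb E\int T\,\mathrm dP_X\le C\kappa_n/n$ for each of the following functions $T$:*

$$h^2(w^*,q),\qquad1\{s<1/2\},\qquad(1+s)\|w^*\|_2^2,\qquad\Big[\sum_jw_j^*(x)g(Y_j)-\mathbb E\{g(Y)\mid X=x\}\Big]^2.$$

*Here $g$ is any measurable function with $|g|\le1$.*

Call an $n\times n$ matrix that is a measurable function of $\mathcal D_n$ *blind* if permuting $X_1,\dots,X_n$, with the responses held in place, permutes its rows in the same way. Such a matrix makes no use of the observed matching.

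The oracle matrix $W^*_{ij}=w_j^*(X_i)$ is blind. By uniqueness of the scaling, so is $W^\theta$ for each fixed $\theta$. We write $W_i$ for row $i$ of $W$.

**Lemma 2.** *Under Assumption 1, every blind matrix $W$ with positive entries and unit row sums satisfies*

$$\mathbb E\exp\Big\{\frac14\sum_i\log\frac{W_{ii}}{W_{ii}^*}+\frac18\sum_ih^2(W_i,W_i^*)-B\Big\}\le1,$$

*where $B=1+8(1+\log n)\sum_iW_{ii}^*$.*

The penalty $B$ is the same for all blind matrices, however many parameters were fitted to produce them. A union bound is therefore needed only over the interaction.

**Theorem 1.** *Under Assumptions 1 and 2,*

$$\mathbb E\,\frac1n\sum_{i=1}^nh^2\{\hat w(X_i),w^*(X_i)\}\le C\varepsilon_n.$$

### 4.2 Stochastic Error at New Points

A uniform law of large numbers over all $n$ intercepts would be of no use here. The next lemma rests on the fact that intercept vectors with small empirical error lie near a much smaller set.

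**Lemma 3.** *Let $Z_1,\dots,Z_n$ be independent, with average law $\mu$ and empirical law $\mu_n$. Let $\omega$ be a fixed measurable map into the probability vectors of length $n$, and put*

$$\gamma_j=n\mu(\omega_j),\qquad\tau=1+n\mu(\|\omega\|_2^2)+\#\{j:\gamma_j<1/2\}.$$

*Let $\mathcal T$ be a fixed set of at most $e^H$ measurable maps into $\mathbb R^n$, and define*

$$F_{\vartheta,v}(z)=h^2[\operatorname{softmax}\{\vartheta(z)+v\},\,\omega(z)].$$

*For any random $(\hat\vartheta,\hat v)\in\mathcal T\times[-n^A,n^A]^n$,*

$$\mathbb E\mu(F_{\hat\vartheta,\hat v})\le C(\log n)^2\Big\{\mathbb E\mu_n(F_{\hat\vartheta,\hat v})+\frac{H+\tau\log n}n\Big\}.$$

### 4.3 Overall Error Bounds

Applying Lemma 3 once to the covariate and once to the response gives our main result.

**Theorem 2.** *Under Assumptions 1 and 2, the estimator (3.2) satisfies*

$$\mathcal R(\hat r,P)\le C(\log n)^4\Big\{\mathcal A(P,\Theta)+\frac{H+\kappa_n(P)\log n}n\Big\}.\tag{4.1}$$

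*Moreover, for every measurable $g$ with $|g|\le1$,*

$$\mathbb E\int\Big[\sum_j\hat w_j(x)g(Y_j)-\mathbb E\{g(Y)\mid X=x\}\Big]^2P_X(\mathrm dx)\le C(\log n)^2\varepsilon_n.\tag{4.2}$$

The estimator does not use the value of $\kappa_n$. The next theorem shows that this quantity is the right one for every conditional law.

**Theorem 3.** *Let $P^0$ satisfy Assumption 1, and fix a version of its conditional law. Let $\mathcal P^0$ contain all joint laws with this conditional law and a finitely supported covariate law. Every estimator $\tilde r$ based on $2n$ observations, even one that depends on $P^0$, satisfies*

$$\sup_{P\in\mathcal P^0}\mathcal R(\tilde r,P)\ge c\,\frac{\kappa_n(P^0)-3}n,$$

*where $c>0$ is universal.*

For any class satisfying Assumption 2, put $\kappa_n^*=\sup_{P\in\mathcal P(\Theta)}\kappa_n(P)$. The two theorems give

$$c\,\frac{\kappa_n^*-3}n\le\inf_{\tilde r}\sup_{P\in\mathcal P(\Theta)}\mathcal R(\tilde r,P)\le C(\log n)^5\,\frac{H+\kappa_n^*}n.$$

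**Remark 1.** The normalization ignores the matching, but it is essential that the sample has one. Let $X,Y\in\{0,1\}$ and let $\theta=-n1\{x\ne y\}$ be known, so that $\kappa_n\le2$. With uniform marginals, $r_*(0,1)$ is exponentially small. If instead $P_Y(1)=1/2+c/\sqrt n$, then $r_*(0,1)\ge c/\sqrt n$. Independent samples from the two marginals cannot reliably distinguish these cases, so they incur risk of order at least $n^{-1/2}$. Accuracy of the two empirical marginals alone therefore cannot explain (4.1).

### 4.4 Deep Networks under Manifold Assumptions

**Assumption 3.** The variables $X$ and $Y$ take values in sets $\mathcal M_X$ and $\mathcal M_Y$ as in Section 2.2, of dimensions $d_X,d_Y\ge1$. The conditional law is $Q_{\theta_*,\nu}$ for some $\nu$, where

$$\theta_*(x,y)=\lambda\sum_{l=1}^k\phi_l(x)\psi_l(y),\qquad\phi_l\in\mathcal H^\beta(\mathcal M_X),\quad\psi_l\in\mathcal H^\beta(\mathcal M_Y),\quad\lambda\ge1.$$

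Let $\mathcal P_\lambda$ be the set of these laws. It includes $P(\mathrm dy\mid x)\propto\exp\{-\lambda\|\psi(y)-\phi(x)\|^2/2\}\nu(\mathrm dy)$, so $\lambda$ acts as an inverse noise variance. Neither marginal needs a density.

Put $d=d_X\vee d_Y$ and $m=\lceil(n\lambda^2)^{d/(2\beta+d)}\rceil$. Let $\Theta$ consist of the functions $\lambda\sum_l\phi_l\psi_l$ with $\phi_l\in\mathcal F_m(\mathcal M_X)$ and $\psi_l\in\mathcal F_m(\mathcal M_Y)$.

**Theorem 4.** *Let $\rho_n=1\wedge\{(m+\lambda^{k/2})/n\}$. Then*

$$\sup_{P\in\mathcal P_\lambda}\mathcal R(\hat r,P)\le C\rho_n(\log n)^7.$$

*If $k\le d_X\wedge d_Y$, then also*

$$\inf_{\tilde r}\sup_{P\in\mathcal P_\lambda}\mathcal R(\tilde r,P)\ge c\rho_n.$$

*The constants depend on $\beta,k,\mathcal M_X,\mathcal M_Y$, but not on $n$ or $\lambda$.*

The first term in $\rho_n$ is the cost of learning the features, and the second is the cost of normalization. For fixed $\lambda$ and $d_Y=1$, the rate is the regression rate $n^{-2\beta/(2\beta+d_X)}$.

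## 5. Recovering an Ordinary Conditional Density

Suppose that $P_Y$ has density $p$ with respect to a known $\sigma$-finite measure, written $\mathrm dy$. Let $\hat p$ be any probability density computed from $\mathcal D_n$, and define

$$\tilde f(y\mid x)=\frac{\hat r(x,y)\hat p(y)}{\int\hat r(x,y')\hat p(y')\,\mathrm dy'}.$$

**Corollary 1.** *Under Assumptions 1 and 2,*

$$\mathbb E\int h^2\{\tilde f(\cdot\mid x),f_*(\cdot\mid x)\}P_X(\mathrm dx)\le8\,\mathbb Eh^2(\hat p,p)+C(\log n)^4\varepsilon_n.$$

The estimator $\tilde f$ is nonnegative and integrates to one. The marginal error enters with the constant 8, however concentrated the conditional law is.

## 6. Related Work

### 6.1 Deep Conditional Density Estimation

The starting point for this paper is the augmented and normalized regression of He et al. (2025). Reisach et al. (2025) give a related reduction using auxiliary responses.

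Dai et al. (2025) prove an oracle inequality for a classification estimator when the response lies in a cube and the density is bounded above and away from zero. Their constant is polynomial in these bounds, which can be exponential in $\lambda$ under Assumption 3. Han et al. (2025) estimate $r_*$ directly with a network, which must then represent the marginal factors too. Bilodeau et al. (2023) obtain rates from the entropy of a class of conditional densities. In Theorem 2, only the interaction is subject to an entropy condition.

### 6.2 Semiparametric Models and Matrix Scaling

Neither the model nor the criterion (3.1) is new. The model is the odds-ratio model of Chen (2007), and it contains the proportional likelihood ratio model of Luo and Tsai (2012). Lang et al. (2026) combine nonparametric exponential tilts with deep networks and estimate the conditional law by reweighting the observed responses. Theirs is the closest statistical work.

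The intercept equations also occur in biased sampling, whose classical theory fixes the number of populations (Vardi, 1985; Gill et al., 1988). Here there are $n$ populations with one observation each. Closely related criteria are used for matching models (Dupuy and Galichon, 2014) and contrastive learning (Wang et al., 2025).

For a known interaction, matrix scaling is entropic optimal transport. Rigollet and Stromme (2025) obtain parametric rates with constants exponential in the inverse regularization parameter. Stromme (2023) obtains polynomial bounds in terms of intrinsic dimension. Both use unpaired samples, which Remark 1 shows to be a different problem.

To our knowledge, the bound (4.1) and its converse in Theorem 3 are new.

### 6.3 Proof Techniques

Lemma 1 is a standard type of importance-sampling estimate; see Chatterjee and Diaconis (2018). Inequality (S.1) below follows from the random-order argument of Radhakrishnan (1997), used for weighted permanents by Anari and Rezaei (2019). Permanents appear as likelihoods of unmatched samples in Bai and Hsing (2005).

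The quadratic form in the proof of Lemma 3 is of the kind used in angular synchronization (Singer, 2011). Our bound on $\kappa_n$ under Assumption 3 uses the change of variables of Minty (1962), which Carlier et al. (2023) applied to entropic transport.

## 7. Conclusion and Discussion

Fitting both normalizing factors freely costs $\kappa_n/n$ in squared Hellinger risk, up to logarithmic factors. This cost adds to that of learning the interaction, and it cannot be avoided when the covariate law is unrestricted.

We have not optimized the logarithmic factors. The entropy term is sharp for the models of Theorem 4 but need not be sharp for every class. The results concern a global optimizer, and they do not guarantee that gradient methods find it.

## Supplementary Material

### S1. Proof of Lemma 1

Fix $x$ with $\int r_*(x,y)P_Y(\mathrm dy)=1$. Put $\xi=r_*(x,Y_1)$ and $\kappa(x)=\mathbb E\{\xi\min(\xi,n)\}$, so that $\int\kappa(x)P_X(\mathrm dx)=\kappa_n$.

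For $|g|\le2$, let $U_g=\sum_jq_j(x)g(Y_j)-\mathbb E\{\xi g(Y_1)\}$. Write $U_g=U'+U''$, where $U'$ and $U''$ are the centered contributions of the terms with $q_j\le1$ and $q_j>1$. Since $\min\{(a+b)^2,|a+b|\}\le4a^2+2|b|$,

$$\mathbb E\min(U_g^2,|U_g|)\le\frac{16}n\mathbb E(\xi^21\{\xi\le n\})+8\,\mathbb E(\xi1\{\xi>n\})\le\frac{16\kappa(x)}n.$$

The first claim follows with $g=1$, because

$$h^2(w^*,q)=(\sqrt s-1)^2\le\min\{(s-1)^2,|s-1|\}.$$

The second follows from $1\{s<1/2\}\le12(\sqrt s-1)^2$.

The other two functions are bounded by 4 on $\{s<1/2\}$, so suppose $s\ge1/2$. Then

$$(1+s)\|w^*\|_2^2\le3\sum_jq_jw_j^*\le6\sum_jq_j\min(q_j,1),$$

and the last expression has mean $6\kappa(x)/n$.

Finally, let $g_0=g-\mathbb E\{g(Y)\mid X=x\}$. The fourth function equals $(U_{g_0}/s)^2$ and is at most 4. It is therefore at most $4\min(U_{g_0}^2,|U_{g_0}|)$. ∎

### S2. Proof of Lemma 2

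For $t\in[0,1]$, define

$$\ell(t)=1+\int_0^1\log\{t+u(1-t)\}\,\mathrm du=\frac{t\log(1/t)}{1-t}.$$

This function increases from $\ell(0)=0$ to $\ell(1)=1$. It satisfies

$$\ell(t)=t\log(1/t)+t\ell(t)\le t(1+\log n)+1/n.$$

*Step 1: an inequality for permanents.* We show that every nonnegative matrix $M$ with row sums at most one satisfies

$$\sum_\pi\prod_iM_{i\pi(i)}\exp\{1-\ell(M_{i\pi(i)})\}\le1,\tag{S.1}$$

where the sum runs over permutations.

Give the rows independent uniform labels $U_i$ and visit them in decreasing order of label. Row $i$ selects an unused column $j$ with probability proportional to $M_{ij}$. The procedure stops if all available weights vanish.

Fix $\pi$ with $\prod_iM_{i\pi(i)}>0$. Given the labels, the procedure produces $\pi$ with probability $\prod_iM_{i\pi(i)}/T_i$, where

$$T_i=M_{i\pi(i)}+\sum_{l:U_l<U_i}M_{i\pi(l)}.$$

We have $\mathbb E(T_i\mid U_i)\le M_{i\pi(i)}+U_i(1-M_{i\pi(i)})$. Jensen's inequality gives $\mathbb E\log T_i\le\ell(M_{i\pi(i)})-1$. A second application shows that the probability of producing $\pi$ is at least its summand in (S.1). These probabilities sum to at most one.

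*Step 2: a change of measure.* Condition on $Y_1,\dots,Y_n$, and let $\mu=sP_X$, which is a probability measure. The $X_i$ are independent, and $X_i$ has density $nw_i^*$ with respect to $\mu$. Their joint density with respect to $\mu^{\otimes n}$ is thus $n^n\prod_iW_{ii}^*$.

Let $M$ be blind and nonnegative, with row sums at most one. Under $\mu^{\otimes n}$, all $n!$ summands of (S.1) have the same mean, which is therefore at most $1/n!$. Hence

$$\mathbb E\prod_i\frac{M_{ii}}{W_{ii}^*}e^{-\ell(M_{ii})}\le\frac{n^ne^{-n}}{n!}\le1.\tag{S.2}$$

*Step 3: choice of $M$.* Let $g(t)=(1+t)/2$ for $0\le t\le10$, and $g(t)=e(1+t)/2$ for $t>10$. We have

$$\frac{1+t}2=1+\frac{t^2-1}4-\frac{(t-1)^2}4,$$

and $(e-1)(1+t)/2\le(t-1)^2/8$ for $t\ge10$. It follows that

$$g(t)\le1+\frac{t^2-1}4-\frac{(t-1)^2}8\qquad(t\ge0).$$

Put $h_i^2=h^2(W_i,W_i^*)\le2$ and $t_{ij}=(W_{ij}/W_{ij}^*)^{1/2}$. Define the blind matrix

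$$M_{ij}=\frac{W_{ij}^*\,g(t_{ij})}{1-h_i^2/8},$$

with $M_{ij}=0$ when $W_{ij}^*=0$. In either case,

$$(1-h_i^2/8)M_{ij}\le W_{ij}^*+\tfrac14(W_{ij}-W_{ij}^*)-\tfrac18\big(\sqrt{W_{ij}}-\sqrt{W_{ij}^*}\big)^2.$$

Summing over $j$ shows that the row sums of $M$ are at most one.

If $t_{ii}\le10$, then $M_{ii}\le1\wedge8W_{ii}^*$. If $t_{ii}>10$, the factor $e$ in $g$ compensates for $\ell(M_{ii})\le1$. Since $(1+t)/2\ge\sqrt t$, in both cases

$$\log\frac{M_{ii}}{W_{ii}^*}-\ell(M_{ii})\ge\frac14\log\frac{W_{ii}}{W_{ii}^*}+\frac{h_i^2}8-\ell(1\wedge8W_{ii}^*).$$

Finally, $\sum_i\ell(1\wedge8W_{ii}^*)\le B$, so (S.2) proves the lemma. ∎

### S3. Proof of Theorem 1

Let $\theta_0\in\Theta_0$ be within $1/n$ of $\hat\theta$. Apply Lemma 2 to $W^\theta$ for each $\theta\in\Theta_0$, sum the bounds, and use Jensen's inequality. This gives

$$\frac18\mathbb E\sum_ih^2(W_i^{\theta_0},W_i^*)\le H+\mathbb EB+\frac14\mathbb E\sum_i\log\frac{W_{ii}^*}{W_{ii}^{\theta_0}}.\tag{S.3}$$

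Since $\mathbb E\sum_iW_{ii}^*=n\,\mathbb E\int s\|w^*\|_2^2\,\mathrm dP_X$, Lemma 1 gives $\mathbb EB\le C\kappa_n\log n$.

Fix $(\theta,\nu)$ for which the integral in Definition 1 has a finite value $K$. Removing the part of $\nu$ singular to $P_Y$ can only decrease $K$. We may thus write $\nu=bP_Y$, with $b>0$ almost surely. Let $\bar r(x,y)$ be the density of $Q_{\theta,\nu}(\cdot\mid x)$ with respect to $P_Y$, and put

$$\bar W_{ij}=\frac{\bar r(X_i,Y_j)}{\sum_l\bar r(X_i,Y_l)}.$$

This matrix has the form (3.1) and unit row sums.

Changing the interaction by at most $1/n$ and renormalizing the rows changes each log entry by at most $2/n$. Optimality of the intercepts and of $\hat\theta$ therefore gives

$$\sum_i\log W_{ii}^{\theta_0}\ge\sum_i\log W_{ii}^{\hat\theta}-2\ge\sum_i\log\bar W_{ii}-2.$$

Next,

$$\log\frac{W_{11}^*}{\bar W_{11}}=\log\frac{r_*(X_1,Y_1)}{\bar r(X_1,Y_1)}+\log V,\qquad V=\frac{\sum_j\bar r(X_1,Y_j)}{\sum_jr_*(X_1,Y_j)}.$$

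Let $\mathbb E_0$ denote expectation when $X_1,Y_1,\dots,Y_n$ are independent, and set $V=0$ where its denominator vanishes. Symmetry in the responses gives

$$\mathbb EV=\mathbb E_0\{r_*(X_1,Y_1)V\}=\mathbb E_0\{s(X_1)V\}\le\mathbb E_0\bar r(X_1,Y_1)=1.$$

Thus $\mathbb E\log V\le0$, and the last expectation in (S.3) is at most $nK+2$.

It remains to compare $W^{\hat\theta}$ with $W^{\theta_0}$. Use $(\sqrt a-\sqrt b)^2\le(a-b)\log(a/b)$. Both matrices are doubly stochastic, so the intercepts cancel in the sum:

$$\sum_ih^2(W_i^{\hat\theta},W_i^{\theta_0})\le\sum_{i,j}(W_{ij}^{\hat\theta}-W_{ij}^{\theta_0})\,(\hat\theta-\theta_0)(X_i,Y_j)\le2.$$

Since $W_i^{\hat\theta}=\hat w(X_i)$, the triangle inequality and the infimum over $(\theta,\nu)$ complete the proof. ∎

### S4. Proof of Lemma 3

We use Theorem 1.1 of Klein and Rio (2005) in the following form. Consider a separable class of functions $f$ with $0\le f\le1$ and $\mu(f)\le\delta$, and put $S=\sup_f(\mu-\mu_n)(f)$. With probability at least $1-e^{-u}$,

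$$S\le2\mathbb ES+C\big(\sqrt{\delta u/n}+u/n\big).\tag{S.4}$$

For a single function, this implies $\mu(f)\le2\mu_n(f)+Cu/n$.

Let $J=\{j:\gamma_j>0\}$ and $\|\zeta\|_\gamma^2=\sum_j\gamma_j|\zeta_j|^2$. Then $\sum_j\gamma_j=n$. Separating the indices with $\gamma_j<1/2$ shows that

$$\sum_{j\in J}n\mu(\omega_j^2)/\gamma_j\le2\tau.\tag{S.5}$$

Put $\delta_0=C_0(H+\tau\log n)/n$, with $C_0$ a sufficiently large constant. We may assume $\delta_0\le1$. Below, $\delta$ ranges over the $O(\log n)$ values $2^l\delta_0\le2$ with $l\ge0$.

*Step 1: mapping the intercepts to the circle.* Let $I=\{2^{-l}:0\le l\le\lceil\log_2(2n^A)\rceil\}$. For $\vartheta\in\mathcal T$ and $t\in I$, define

$$a_j(z)=\omega_j(z)\exp[\mathrm it\{\vartheta_j(z)-\log\omega_j(z)\}],\qquad\zeta_j^t(v)=e^{\mathrm itv_j},$$

with $a_j(z)=0$ when $\omega_j(z)=0$. Set

$$D_{\vartheta,t,v}(z)=1-\Big|\sum_ja_j(z)\zeta_j^t(v)\Big|^2\in[0,1].$$

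Let $w=\operatorname{softmax}(\vartheta+v)$. Then $D_{\vartheta,t,v}$ is the variance of $\exp\{\mathrm it\log(w_j/\omega_j)\}$ when $j$ is drawn from $\omega$. Since $\min(4,u^2)\le C(e^{u/2}-1)^2$,

$$D_{\vartheta,t,v}\le\sum_j\omega_j\min\{4,\log^2(w_j/\omega_j)\}\le CF_{\vartheta,v}.\tag{S.6}$$

*Step 2: partitioning the sublevel sets.* Consider the Hermitian form $\zeta\mapsto n\mu(|\sum_ja_j\zeta_j|^2)$ on $(\mathbb C^J,\|\cdot\|_\gamma)$. Its eigenvalues lie in $[0,1]$ by Jensen's inequality, and its trace is at most $2\tau$ by (S.5).

Let $E$ be the span of the eigenvectors with eigenvalue above $1/2$. Then $E$ has complex dimension at most $4\tau$. Moreover, $\|\zeta^t(v)\|_\gamma^2=n$ and

$$\operatorname{dist}_\gamma^2\{\zeta^t(v),E\}\le2n\mu(D_{\vartheta,t,v}).$$

Take a $1$-net of the ball of radius $\sqrt n$ in $E$, and classify $v$ by the net point nearest to $\zeta^t(v)$. This partitions $\{v:\mu(D_{\vartheta,t,v})\le\delta\}$ into at most $\exp(C\tau\log n)$ deterministic cells. Within each cell,

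$$\|\zeta^t(v)-\zeta^t(v')\|_\gamma^2\le Cn\delta.\tag{S.7}$$

*Step 3: comparing empirical and population values of $D$.* Apply symmetrization on one cell. Then apply the contraction principle (Ledoux and Talagrand, 1991, Section 4.2) to the squares of the real and imaginary parts of $\sum_ja_j\zeta_j^t$, both of which lie in $[-1,1]$.

Subtracting a fixed member of the cell does not change the expected supremum of the resulting linear process. With independent signs $\epsilon_i$, the Cauchy–Schwarz inequality, (S.7) and (S.5) give

$$\mathbb E\sup_{v\in\text{cell}}(\mu-\mu_n)(D_{\vartheta,t,v})\le\frac{C\sqrt{n\delta}}n\Big\{\mathbb E\sum_{j\in J}\gamma_j^{-1}\Big|\sum_i\epsilon_ia_j(Z_i)\Big|^2\Big\}^{1/2}\le C\sqrt{\frac{\delta\tau}n}.$$

Use (S.4) with $u=C(H+\tau\log n)$, and take a union bound over $\vartheta$, $t$, $\delta$ and the cells. If $C_0$ is large, all these suprema are at most $\delta/4$ with probability at least $1-1/n$. Considering the shells $\delta/2<\mu(D_{\vartheta,t,v})\le\delta$, we obtain on this event

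$$\mu(D_{\vartheta,t,v})\le2\mu_n(D_{\vartheta,t,v})+\delta_0\quad\text{for all }\vartheta,t,v.\tag{S.8}$$

*Step 4: recovering the intercepts.* Fix $\vartheta$ and $\delta$, and let

$$\mathcal V=\Big\{v\in[-n^A,n^A]^n:\max_{t\in I}\mu(D_{\vartheta,t,v})\le\delta\Big\}.$$

The common refinement over $t\in I$ of the partitions in Step 2 divides $\mathcal V$ into at most $\exp(C\tau\log^2n)$ cells. Choose a representative $v^0$ of each cell.

For $|u|\le2n^A$, some $t\in I$ satisfies $\frac12\min(1,|u|)\le|tu|\le1$. Hence $\min(1,u^2)\le C\sum_{t\in I}|e^{\mathrm itu}-1|^2$. For $v$ in the cell of $v^0$, (S.7) now yields

$$\sum_j\gamma_j\min\{1,(v_j-v_j^0)^2\}\le Cn\delta\log n.$$

Let $\tilde v-v^0$ be a nearest integer vector to $v-v^0$. At most $\tau\le n\delta$ indices have $\gamma_j<1/2$, so this integer vector has at most $Cn\delta\log n$ nonzero entries. Each entry is bounded by $2n^A+1$.

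Consequently $\tilde v$ belongs to a deterministic set of size at most $\exp(Cn\delta\log^2n)$. The remainder $\eta=v-\tilde v$ satisfies

$$\|\eta\|_\infty\le\tfrac12,\qquad\|\eta\|_\gamma^2\le Cn\delta\log n.$$

By the single-function form of (S.4) and a union bound, with probability at least $1-1/n$,

$$\mu(F_{\vartheta,\tilde v})\le2\mu_n(F_{\vartheta,\tilde v})+C\delta\log^2n\tag{S.9}$$

for all $\vartheta$, all $\delta$ and all such $\tilde v$.

*Step 5: the remainder.* For any probability vector $w$, the triangle inequality gives

$$h^2\{(w_je^{\pm\eta_j})_j,\omega\}\le C\{h^2(w,\omega)+R\},\qquad R=\sum_j\omega_j\eta_j^2.$$

By (2.1), it follows that

$$F_{\vartheta,v}\le C(F_{\vartheta,\tilde v}+R),\qquad F_{\vartheta,\tilde v}\le C(F_{\vartheta,v}+R).\tag{S.10}$$

We have $\mu(R)=\|\eta\|_\gamma^2/n$. To bound $\mu_n(R)$, put

$$c_j=\sum_i\omega_j(Z_i),\qquad\Xi=\sum_{j\in J}(c_j-\gamma_j)^2/\gamma_j.$$

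Then $\mathbb E\Xi\le2\tau$ by (S.5). For $j\in J$ we have $c_j\le2\gamma_j+(c_j-\gamma_j)^2/\gamma_j$, and for $j\notin J$ we have $c_j=0$ almost surely. Therefore $\mu_n(R)\le(2\|\eta\|_\gamma^2+\Xi)/n$.

Given $(\vartheta,v)$, choose the smallest $\delta$ for which $v\in\mathcal V$. On the events above, (S.6) and (S.8) give $\delta\le C\{\mu_n(F_{\vartheta,v})+\delta_0\}$. Combining (S.9) and (S.10), we conclude that with probability at least $1-2/n$,

$$\mu(F_{\vartheta,v})\le C(\log n)^2\{\mu_n(F_{\vartheta,v})+\delta_0\}+C\,\Xi/n\quad\text{for all }\vartheta,v.$$

Since $F_{\vartheta,v}\le2$, taking expectations proves the lemma. ∎

### S5. Proofs of Theorem 2 and Corollary 1

Replacing $\hat\theta$ by $\theta_0\in\Theta_0$, with the intercepts unchanged, moves a softmax vector by at most $C/n^2$ in $h^2$. We may therefore apply Lemma 3 with $\mathcal T$ generated by $\Theta_0$. All intercepts used below are bounded by $3n^A+\log n\le n^{A+2}$.

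*New covariates.* Condition on the responses. In Lemma 3, take $Z_i=X_i$, $\omega=w^*$ and $\vartheta(x)=(\theta(x,Y_j))_j$. Then $\mu=sP_X$ and every $\gamma_j$ equals one. Lemma 1 gives $\mathbb E\tau\le C\kappa_n$, and Theorem 1 bounds the empirical error.

For $0\le F\le2$, we have $P_X(F)\le2\mu(F)+2P_X(s<1/2)$. Using Lemma 1 again,

$$\mathbb E\int\{h^2(\hat w,w^*)+h^2(\hat w,q)\}\,\mathrm dP_X\le C(\log n)^2\varepsilon_n.\tag{S.11}$$

Since $\|\hat w-w^*\|_1^2\le4h^2(\hat w,w^*)$, the last part of Lemma 1 gives (4.2).

*New responses.* For $i=1,\dots,n$, define

$$q_i'(y)=\frac{r_*(X_i',y)}n,\qquad\omega_i(y)=\frac{q_i'(y)}{\sum_lq_l'(y)},\qquad\hat\omega_i(y)=\frac{G(X_i',y)}{\sum_{l=1}^nG(X_l',y)},$$

with $\omega$ uniform if its denominator vanishes. Lemma 1 applies to $(q',\omega)$ with the roles of $X$ and $Y$ exchanged.

Condition on $X_1',\dots,X_n'$. In Lemma 3, take $Z_j=Y_j$, $\mu=P_Y$ and $\vartheta(y)=(\theta(X_i',y))_i$. The vector $\hat\omega$ is a softmax with intercepts $-\log\sum_le^{\hat\theta(X_i',Y_l)+\hat v_l}$.

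Since $\int q_i'\,\mathrm dP_Y=1/n$, the reverse triangle inequality in $L_2(P_Y)$ gives

$$\sum_i(\sqrt{\gamma_i}-1)^2\le n\int h^2(\omega,q')\,\mathrm dP_Y.$$

Together with Lemma 1, this shows that $\mathbb E\tau\le C\kappa_n$.

The vector $\hat\omega(Y_j)$ is the normalization of $(\hat w_j(X_i'))_i$, and $q_i'(Y_j)=q_j(X_i')$. By (2.1) and the triangle inequality,

$$\frac1n\sum_jh^2(\hat\omega,\omega)(Y_j)\le\frac8n\sum_ih^2(\hat w,q)(X_i')+\frac8n\sum_jh^2(q',\omega)(Y_j).$$

The $X_i'$ are independent of $\mathcal D_n$. By (S.11) and Lemma 1, the right side has mean at most $C(\log n)^2\varepsilon_n$. Lemmas 3 and 1 then give

$$\mathbb E\int h^2(\hat\omega,q')\,\mathrm dP_Y\le C(\log n)^4\varepsilon_n.$$

The $n$ coordinates contribute equally to this expectation, and $n\hat\omega_n(y)=\hat r(X_n',y)$. The left side is therefore $\mathcal R(\hat r,P)$, which proves (4.1).

*Corollary 1.* Pointwise,

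$$(\sqrt{\hat r\hat p}-\sqrt{r_*p})^2\le2\hat r(\sqrt{\hat p}-\sqrt p)^2+2p(\sqrt{\hat r}-\sqrt{r_*})^2.$$

Integrate and take expectations. By (3.3), the first term contributes $2\mathbb Eh^2(\hat p,p)$. The second contributes $2\mathcal R(\hat r,P)$. Normalization costs a factor of at most 4 by (2.1). ∎

### S6. Proof of Theorem 3

Draw $x_1,\dots,x_{2n}$ independently from $P_X^0$, together with independent uniform signs $\epsilon_1,\dots,\epsilon_n$. Let $P_X$ put mass $(1+\epsilon_l/2)/(2n)$ on $x_{2l-1}$ and mass $(1-\epsilon_l/2)/(2n)$ on $x_{2l}$. We reveal the points and the index of each sampled covariate, which can only decrease the Bayes risk.

Define

$$\bar P=\frac1{2n}\sum_iP^0(\cdot\mid x_i),\qquad w_i=\frac1{2n}\frac{\mathrm dP^0(\cdot\mid x_i)}{\mathrm d\bar P}.$$

Then $\sum_iw_i=1$, and

$$s_\epsilon:=\frac{\mathrm dP_Y}{\mathrm d\bar P}=1+\frac12\sum_l\epsilon_l(w_{2l-1}-w_{2l})\in[\tfrac12,\tfrac32],\qquad r_*(x_i,\cdot)=\frac{2nw_i}{s_\epsilon}.$$

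The loss of any estimator is therefore at least

$$\frac14\sum_i\int_{\{w_i>0\}}w_i\Big[\Big\{\frac{\tilde r(x_i,\cdot)}{2nw_i}\Big\}^{1/2}-s_\epsilon^{-1/2}\Big]^2\mathrm d\bar P.$$

The map $t\mapsto t^{-1/2}$ is bi-Lipschitz on $[1/2,3/2]$. The posterior expected loss is thus at least $c\int\operatorname{Var}(s_\epsilon\mid\text{data})\,\mathrm d\bar P$.

With probability $(1-1/n)^{2n}\ge1/16$, neither $2l-1$ nor $2l$ is a sampled index. In that case $\epsilon_l$ remains uniform and independent of the other signs given the data. The Bayes risk is consequently at least

$$c\,\mathbb E\int\sum_l(w_{2l-1}-w_{2l})^2\,\mathrm d\bar P.\tag{S.12}$$

By exchangeability and $\sum_{i\ne j}w_iw_j\le1$, the cross terms satisfy

$$\mathbb E\int2\sum_lw_{2l-1}w_{2l}\,\mathrm d\bar P\le\frac1{2n-1}\le\frac1n.$$

For the square terms, let $r^0$ be the density ratio of $P^0$, and draw $Y$ from $P^0(\cdot\mid x_1)$. Jensen's inequality, conditionally on $(x_1,Y)$, gives

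$$\mathbb E\int\sum_iw_i^2\,\mathrm d\bar P=\mathbb E\frac{r^0(x_1,Y)}{\sum_ir^0(x_i,Y)}\ge\mathbb E\frac{r^0(x_1,Y)}{r^0(x_1,Y)+2n}\ge\frac{\kappa_n(P^0)}{3n}.$$

Substituting both bounds into (S.12) proves the theorem. ∎

### S7. Proof of Theorem 4

*Step 1: $\kappa_n(P)\le7^k\lambda^{k/2}$ on $\mathcal P_\lambda$.* For $a\in[-1,1]^k$, let $f_a$ be the probability density with respect to $\nu$ that is proportional to $e^{\lambda\langle a,\psi(y)\rangle}$. Then

$$\kappa_n\le\mathbb Er_*(X,Y)=\int\frac{\int f_{\phi(x)}^2P_X(\mathrm dx)}{\int f_{\phi(x)}P_X(\mathrm dx)}\,\mathrm d\nu\le\int\max_af_a\,\mathrm d\nu.$$

Let $a(y)$ be a measurable maximizer. Partition the responses according to the grid cube of side $\lambda^{-1/2}$ that contains $a(y)+\psi(y)\in[-2,2]^k$. There are at most $(5\sqrt\lambda)^k$ cells.

Let $y$ and $y_0$ lie in one cell, and write $a=a(y)$ and $a_0=a(y_0)$. Since $f_{a_0}(y_0)\ge f_a(y_0)$,

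$$\log\frac{f_a(y)}{f_{a_0}(y)}\le\lambda\langle a-a_0,\psi(y)-\psi(y_0)\rangle\le\frac\lambda4\|a-a_0+\psi(y)-\psi(y_0)\|^2\le\frac k4.$$

Each cell contributes at most $e^{k/4}$ to the integral, and $5e^{1/4}<7$.

*Step 2: the upper bound.* If $\rho_n=1$, use $\mathcal R(\hat r,P)\le2$. Otherwise $m\le n$ and $\lambda\le n^2$. By (2.2), Assumption 2 then holds with $A=k+2$ and $H\le Cm\log^3n$.

Also by (2.2), some $\theta\in\Theta$ satisfies $\|\theta-\theta_*\|_\infty\le C\lambda m^{-\beta/d}$. Hoeffding's lemma gives

$$\mathcal A(P,\Theta)\le\tfrac12\|\theta-\theta_*\|_\infty^2\le Cm/n.$$

Theorem 2 and Step 1 yield the upper bound.

*Step 3: the lower bound $c(m\wedge n)/n$.* The laws in $\mathcal P_\lambda$ are exactly the probability measures of the form $e^{\theta_*}\nu'\otimes\nu$, with $\nu',\nu$ finite. By this symmetry, we may assume $d=d_X$.

Put $N=m\wedge n$. Let $P_X$ be uniform on $2N$ points of $\mathcal M_X$ at mutual distance at least $cN^{-1/d}$. Let $\nu$ be uniform on two points $y_\pm$ with $\psi_1(y_\pm)=\pm c$, and set the other features to zero.

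Using disjoint smooth bumps, we may give $\phi_1$ arbitrary values of modulus at most $cN^{-\beta/d}$ at the design points. Since $\lambda N^{-\beta/d}\ge c\sqrt{N/n}$, for every sign vector $\epsilon$ we can arrange that

$$P(y_\pm\mid x_{2l-1})=P(y_\mp\mid x_{2l})=\frac{1\pm\epsilon_l\delta}2,\qquad\delta=c'\sqrt{N/n},$$

where $c'$ is a small constant.

The response marginal is uniform, so $r_*$ takes the values $1\pm\epsilon_l\delta$. Changing one sign gives a Kullback–Leibler divergence between the sample laws of at most $Cn\delta^2/N\le1$. It changes $\sqrt{r_*}$ by at least $c\delta^2/N$ in squared norm, on a set specific to that sign. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives minimax risk at least $cN/n$.

*Step 4: the normalization term.* Suppose $k\le d_X\wedge d_Y$. Take $\phi$ and $\psi$ to be small multiples of the affine projections onto $k$ tangent directions at an interior point of each set. Their coordinates lie in the Hölder balls, and both ranges contain a cube $[0,c]^k$.

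Let $\Gamma=\lambda^{-1/2}\mathbb Z^k\cap[0,c]^k$, so that $|\Gamma|\ge c^k\lambda^{k/2}$. Identify each $g\in\Gamma$ with one preimage under $\phi$ and one under $\psi$. Let $P_X^0$ be uniform on $\Gamma$, and let $\nu$ give $g$ the mass $e^{-\lambda\|g\|^2/2}$. Then

$$P^0(g'\mid g)=Z_g^{-1}e^{-\lambda\|g-g'\|^2/2},\qquad1\le Z_g\le3^k,\qquad P_Y^0(g')\le3^k/|\Gamma|.$$

The event $g'=g$ has probability at least $3^{-k}$, and on this event $r^0\ge|\Gamma|/9^k$. Hence $\kappa_n(P^0)\ge c(\lambda^{k/2}\wedge n)$.

Theorem 3 gives minimax risk at least $c(\lambda^{k/2}\wedge n)/n-C/n$. Since $N\ge1$, a suitable convex combination with the bound of Step 3 removes the term $C/n$ and gives $c\rho_n$. ∎
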